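# Order-Optimal Client Sampling in Federated Learning under Known Similarity Bounds: Spectral Balancing and Minimax Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated learning, a server estimates the average update of $N$ clients by contacting a few available ones. Stratified sampling is designed for clients that form disjoint groups. We ask what the best sampling method is when the server knows an arbitrary system of upper bounds on weighted sums of squared distances between client updates. This covers overlapping groups, metrics, and similarity graphs. For updates of dimension at least $\ln(4N)$, we determine the minimax mean squared error (MSE) of a training round, up to constant factors in the error and the sample size. It is the sum of a system induced bias, which depends on availability but not on the sample size, and the value of an explicit semidefinite program, which does not depend on availability. We propose an algorithm, FedSB, that outputs a convex combination of at most $(1+9\delta)S+2$ updates, for any $\delta\in(0,1]$. Its worst-case MSE is at most $O(\delta^{-4})$ times that of every estimator using $S$ clients, including adaptive and nonlinear ones. Stratified sampling can be worse by a factor of order $\log N$. For a fixed set of updates and any availability sequence known in advance, we also determine the minimax MSE over many rounds, up to polylogarithmic factors in the error and the sample size.**

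***Index Terms*—Federated learning, system induced bias, client sampling, minimax estimation, semidefinite programming**

## I. Introduction

In each round of federated learning (FL) [2], a server replaces the average update of all clients by an estimate computed from a small sample. The sample must come from the clients that are available, and these may not resemble the population. The resulting error is called system induced bias [3].

Tang and Wong [1] addressed this bias with a stratified sampling algorithm, FedSS. They assume that clients form disjoint groups, that each group has a bounded gradient variance, and that members of a group are equally likely to be available. They then optimize the number of clients sampled from each group. Related methods use stratification [4], clustering [5], or importance sampling [6]. These works optimize within a chosen family of sampling schemes.

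Similarity between clients need not form a partition. A client has a language, a region, a device type, and a label histogram, and each of these relates it to a different set of clients. We therefore allow any system of pairwise similarity bounds, and ask three questions:

- How much of the error is forced by availability, and how much by the sample size?
- Which sampling method is best among all methods, and can it be computed?
- What changes when the server can collect information over rounds with different available clients?

Outside FL, the second question is the randomized integration problem. Its answer is classical for smoothness classes on the cube [9]. Krieg [10] derived general upper bounds from $L^2$-approximation. Brandolini *et al.* [11] analyzed stratified rules on metric measure spaces under regularity conditions. Gupta *et al.* [12] obtained variance rates for determinantal sampling on graphs. Das and Kempe [13] treated arbitrary metrics with a single sample. In survey sampling, Neyman [7] optimized the allocation for given strata, and Aronow and Lopatto [8] solved the minimax unbiased problem for outcomes with individual bounds. We know of no earlier result that determines the optimal error, up to universal constants, for every metric or graph and every sample size. We obtain such a result for vector-valued updates.

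Our contributions are as follows. The lower bounds and optimality claims assume that the updates have dimension $d\ge\ln(4N)$.

- We characterize the minimax MSE of one round for every similarity structure and available set (Theorem 1). The characterization holds up to constant factors in the MSE and sample size. Its variance term is a semidefinite program (SDP) that generalizes the allocation problem of [1].
- We propose FedSB, which solves at most $N+2$ SDPs of polynomial size. With slightly more clients, it is within a constant factor of every estimator. Thus adaptivity, nonlinearity, and negative weights give no gain in order within a round.
- We extend the upper bound to random availability with a known law (Theorem 2). For a known availability sequence, we show that the minimax MSE is governed by one bottleneck set of rounds, up to polylogarithmic factors in the MSE and sample size (Theorem 3).
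- We derive guarantees for smooth, strongly convex training. We also show that FedSS is order-optimal in its own model, but that stratification loses a factor of order $\log N$ on some populations.

We use several known ideas. Exact balancing comes from the cube method [14], and has been combined with spectral information in [17], [18]. Our rounding step is a version of the sub-isotropic rounding of Bansal and Garg [15] and Bansal [16]. The rank argument in our lower bound is related to the Welch bound [19] and the Schur product technique of Hinrichs *et al.* [20]. Theorem 3 uses multilevel estimation [21] and padded partitions [22]. The main new step is that the dual solution of our SDP can be transformed into an admissible instance that is hard for every estimator.

Section II gives the model. Section III quantifies the bias and presents FedSB. Section IV contains the minimax and convergence analysis. Section V compares FedSB with stratified sampling, and Section VI concludes.

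## II. System Model

### A. Clients and Similarity Bounds

There are $N\ge2$ clients, indexed by $\mathcal N$, with weights $\pi_n>0$ that sum to one. Client $n$ holds a vector $g_n\in\mathbb R^d$, such as a gradient or a local model update. We call $g=(g_n)_{n\in\mathcal N}$ a *profile*. For $w\in\mathbb R^N$, write $w(g)=\sum_nw_ng_n$. The server wants to estimate $\pi(g)$.

The server knows coefficients $c^j_{nn'}\ge0$ for $j=1,\dots,M$. A profile, in any dimension, is *admissible* if

$$\sum_{n<n'}c^j_{nn'}\|g_n-g_{n'}\|^2\le1,\qquad j=1,\dots,M.\tag{1}$$

We assume that the pairs with a positive coefficient form a connected graph. Model (1) includes variance bounds on arbitrary, possibly overlapping, groups. It also includes Lipschitz bounds $\|g_n-g_{n'}\|\le\rho(n,n')$ for any metric $\rho$, and energy bounds on any weighted graph.

We repeatedly use the following *contraction property*. If $g$ is admissible and $\|h_n-h_{n'}\|\le\|g_n-g_{n'}\|$ for all pairs, then $h$ is admissible.

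Let $L_j$ be the graph Laplacian with edge weights $c^j$, and let $L_y=\sum_jy_jL_j$. If $G$ is the Gram matrix of $g$, then (1) reads $\langle L_j,G\rangle\le1$. The Gram matrices of admissible profiles with $\sum_ng_n=0$ form a compact convex set $\mathcal G$.

### B. Performance Metric

Let $\mathcal A\subseteq\mathcal N$ be the nonempty set of available clients. An *estimator* with budget $S\ge1$ contacts at most $S$ clients of $\mathcal A$, observes their vectors, and outputs $\hat g$. It may use randomness, choose each client from the earlier responses, and apply any measurable output rule. The *minimax MSE* is

$$R(S,\mathcal A)=\inf_{\text{estimators}}\ \sup_{g\text{ admissible in }\mathbb R^d}\mathbb E\|\hat g-\pi(g)\|^2 .$$

**Assumption 1.** *The dimension satisfies $d\ge\ln(4N)$.*

For ten million clients, this requires $d\ge18$. It is used only for lower bounds and the resulting optimality claims.

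A *design* is a random vector $W\in\mathbb R^N$, drawn without seeing $g$, whose entries sum to one. It contacts the clients in its support and outputs $W(g)$. Its MSE is $\langle G,\mathbb E(W-\pi)(W-\pi)^\top\rangle$, where $G$ is the Gram matrix of the centered profile. This expression is linear in $G$ and in the law of $W$, so Sion's minimax theorem [23] gives the following.

**Lemma 1 (Mixing).** *For any family of square-integrable designs closed under mixtures, $\inf_W\sup_g\mathrm{MSE}=\sup_g\inf_W\mathrm{MSE}$, where $g$ ranges over admissible profiles of all dimensions.*

Throughout, $C$ denotes a universal constant, $\delta\in(0,1]$, and $\gamma=\delta/(1+\delta)$.

## III. System Induced Bias and FedSB Algorithm

### A. System Induced Bias

Define

$$B(\mathcal A)=\min_\omega\ \max_{g\text{ admissible}}\|\omega(g)-\pi(g)\|^2,\tag{2}$$

where $\omega$ ranges over probability vectors supported on $\mathcal A$. By SDP duality, a minimizer is found by minimizing $\sum_jy_j$ subject to $y\ge0$ and $(\omega-\pi)(\omega-\pi)^\top\preceq L_y$.

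**Lemma 2 (Bias).** *$B(\mathcal A)$ is the maximum of $\pi(h)^2$ over admissible scalar profiles $h$ that vanish on $\mathcal A$. Moreover, $R(S,\mathcal A)\ge B(\mathcal A)$ for every $S$, with equality when $S\ge|\mathcal A|$.*

*Proof.* Call the maximum $B'$. No estimator can distinguish $h$ from $-h$, so $R(S,\mathcal A)\ge B'$. Using the weights in (2) gives $R(|\mathcal A|,\mathcal A)\le B(\mathcal A)$. It remains to show that $B(\mathcal A)\le B'$.

The objective in (2) is convex in $\omega$ and linear in $G\in\mathcal G$, so we may exchange the minimum and maximum. Given $g$, move each weight $\pi_n$ to the available client whose vector is nearest to $g_n$. The error is at most $\pi(h)$, where $h_n=\min_{a\in\mathcal A}\|g_n-g_a\|$. This profile vanishes on $\mathcal A$ and is admissible by contraction. □

For example, under Lipschitz bounds, $B(\mathcal A)=(\sum_n\pi_n\rho(n,\mathcal A))^2$.

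### B. Client Allocation Program

Let $\omega$ be a probability vector, $s>1$, and $\mathcal F\subseteq\mathcal N$. Let $\mathcal Q=\{Q\succeq0:Q_{nn}\le\omega_n^2\text{ for all }n\}$. Define $V(s;\omega,\mathcal F)$ as the optimal value of

$$
\begin{aligned}
\text{minimize}\quad&\textstyle\sum_jy_j\\
\text{subject to}\quad&x^\top(L_y+Q)x\ \ge\ \textstyle\sum_{n\notin\mathcal F}\omega_n^2x_n^2/p_n\quad\text{for all }x\text{ vanishing on }\mathcal F,\\
&y\ge0,\quad Q\in\mathcal Q,\quad p\ge0,\quad\textstyle\sum_np_n\le s .
\end{aligned}\tag{3}
$$

Terms with $\omega_n=0$ are omitted, and the remaining denominators must be positive. Introducing variables that bound $\omega_n^2/p_n$ makes (3) an SDP. Its minimum is attained because its sublevel sets are compact.

The vector $p$ sets the sampling intensities. The matrix $Q$ accounts for variance that can be removed by correlating the selections. The set $\mathcal F$ is needed only for Theorem 3, where it contains clients whose vectors are given for free. We abbreviate $V(s;\omega)=V(s;\omega,\emptyset)$ and $V(s)=V(s;\pi)$.

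**Lemma 3 (Dual Form).** *With the outer maximum over admissible $g$ that vanish on $\mathcal F$, and $G$ the Gram matrix of $g$,*

$$V(s;\omega,\mathcal F)=\max_g\Big\{\frac1s\Big(\sum_n\omega_n\|g_n\|\Big)^2-\max_{Q\in\mathcal Q}\langle G,Q\rangle\Big\}.\tag{4}$$

*Proof.* Take $p=s\omega$, $Q=\omega\omega^\top$, and all $y_j$ equal and large. If $\mathcal F\ne\emptyset$, then $L_y$ is positive definite on vectors vanishing on $\mathcal F$. If $\mathcal F=\emptyset$, its kernel is spanned by $\mathbf 1$, where the first constraint has slack $1-1/s>0$. In both cases that constraint holds strictly.

Lagrange duality [24, Section 5.9] therefore applies, with an attained multiplier $G\succeq0$ supported outside $\mathcal F$. Minimizing the Lagrangian over $y$ forces $\langle L_j,G\rangle\le1$. The infimum over $p$ gives the first term of (4) by the Cauchy–Schwarz inequality. Minimizing over $Q$ gives the second term. □

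### C. FedSB Algorithm

We first give the rounding procedure. It follows the approach of [15], [16], and we include a proof of the form that we need.

**Lemma 4 (Rounding).** *Let $q$ be a nonnegative vector and $\mathcal X$ a subspace of dimension at most $r$. There is a random vector $Z\ge0$ such that*

$$\mathbb EZ=q,\qquad Z-q\perp\mathcal X,\qquad \operatorname{Cov}Z\preceq\gamma^{-1}\operatorname{diag}(q),$$

*and $Z$ always has at most $\sum_nq_n+(1+\delta)(r+1)$ nonzero entries.*

*Proof.* Start from $Z=q$, and call $n$ *live* if $0<Z_n<1$. Suppose there are $m\ge(1+\delta)(r+1)$ live coordinates. Let $\mathcal U$ be the space of vectors supported on them and orthogonal to $\mathcal X$ and $\mathbf 1$. Then $\dim\mathcal U\ge m-r-1\ge\gamma m$.

We claim that there is a matrix $U\succeq0$ of trace one, with range in $\mathcal U$, such that $U\preceq\gamma^{-1}\operatorname{diag}(U)$. Take any positive definite $m\times m$ matrix $P$. After rescaling to unit diagonal, $P$ has trace $m$, so fewer than $\gamma m$ eigenvalues exceed $1/\gamma$. Hence some nonzero $u\in\mathcal U$ satisfies $u^\top Pu\le\gamma^{-1}\sum_nP_{nn}u_n^2$. It follows that

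$$\min_U\langle P,U-\gamma^{-1}\operatorname{diag}(U)\rangle\le0 .$$

By continuity this holds for all $P\succeq0$. The minimax theorem over $P$ of trace one proves the claim.

Write $U=\sum_iu_iu_i^\top$ with nonzero $u_i\in\mathcal U$. Let $a_i,b_i>0$ be the largest steps for which $Z+a_iu_i$ and $Z-b_iu_i$ keep the live coordinates in $[0,1]$. Choose $i$ with probability proportional to $1/(a_ib_i)$. Move to $Z+a_iu_i$ with probability $b_i/(a_i+b_i)$, and to $Z-b_iu_i$ otherwise. This step has mean zero and covariance proportional to $U$, and it ends the life of at least one coordinate.

Repeat until fewer than $(1+\delta)(r+1)$ coordinates are live. This takes at most $N$ steps. Martingale increments are orthogonal, so $\operatorname{Cov}Z\preceq\gamma^{-1}\operatorname{diag}(\operatorname{Var}Z_n)$. Every coordinate that moves stays in $[0,1]$, so $\operatorname{Var}Z_n\le q_n$. Finally, $\sum_nZ_n=\sum_nq_n$, which bounds the number of entries that are at least one. □

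Given $\mathcal A$, $s>1$, and $\delta$, FedSB (federated spectral balancing) proceeds as follows.

*1) Calibration:* Compute a minimizer $\omega$ of (2).

*2) Allocation:* Solve (3) with $\mathcal F=\emptyset$ to obtain $(y,Q,p)$. Work from now on with the coordinates in the support of $\omega$. Let $D=\operatorname{diag}(\omega_n/\sqrt{p_n})$. Let $L'$ be the Schur complement of $L_y$ on these coordinates, so that $z^\top L'z$ is the minimum of $x^\top L_yx$ over extensions $x$ of $z$. Let $\mathcal E$ be the span of the eigenvectors of $D^{-1}L'D^{-1}$ with eigenvalues below $\gamma$.

*3) Sampling and aggregation:* Apply Lemma 4 with $q=\delta p$ and $\mathcal X=\operatorname{diag}(q)^{-1/2}\mathcal E$. Set $W_n=\omega_nZ_n/q_n$, and output $W(g)$.

In total, FedSB solves at most $N+2$ SDPs, each of size polynomial in $N$ and $M$.

**Lemma 5 (MSE).** *FedSB has $W\ge0$, $\sum_nW_n=1$, and $\mathbb EW=\omega$. It contacts at most $(1+3\delta+\delta^2)s+2$ clients. For every admissible $g$, its MSE is at most $B(\mathcal A)+4\delta^{-3}V(s;\omega)$.*

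*Proof.* The matrix $Q$ vanishes outside the support of $\omega$, so (3) gives

$$D^{-1}L'D^{-1}+D^{-1}QD^{-1}\succeq I .$$

The second matrix is positive semidefinite and has trace at most $\sum_np_n\le s$. Its quadratic form is at least $1-\gamma$ on unit vectors of $\mathcal E$. Therefore

$$\dim\mathcal E\le(1+\delta)s,\tag{5}$$

and Lemma 4 gives the bound on the sample size.

Let $\zeta=\operatorname{diag}(q)^{-1/2}(Z-q)$, so that $\zeta\perp\mathcal E$ and $\operatorname{Cov}\zeta\preceq I/\gamma$. Let $P_\perp$ be the projection onto $\mathcal E^\perp$. For a scalar profile $x$, we have $W(x)-\omega(x)=\langle\zeta,Dx\rangle/\sqrt\delta$. Thus

$$\mathbb E\big(W(x)-\omega(x)\big)^2\le\frac{\|P_\perp Dx\|^2}{\delta\gamma}\le\frac{x^\top L_yx}{\delta\gamma^2}.$$

Taking $x=\mathbf 1$ shows that $\sum_nW_n=1$. Summing over the coordinates of an admissible $g$ bounds the variance by $4\delta^{-3}\sum_jy_j$. The squared bias is at most $B(\mathcal A)$. □

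## IV. Minimax and Convergence Analysis

### A. Lower Bound on the MSE

For a profile $h$ and a set $I$ of clients, let $h[I]=\operatorname{span}\{h_n:n\in I\}$. We first construct an admissible profile whose mean is far from every such span with few clients.

**Lemma 6 (Hard Profile).** *Let $m\ge1$ be an integer and $s=(1+\delta)m$. There is an admissible profile $h$, vanishing on $\mathcal F$, such that*

$$\operatorname{dist}(\omega(h),h[I])^2\ge\frac\delta4V(s;\omega,\mathcal F)\qquad\text{whenever }|I\setminus\mathcal F|\le m .$$

*Proof.* Let $g$ attain the maximum in (4). With terms for $g_n=0$ taken to be zero, set

$$X=\sum_n\omega_n\frac{g_ng_n^\top}{\|g_n\|},\qquad Q_{nn'}=\omega_n\omega_{n'}\frac{\langle g_n,g_{n'}\rangle}{\|g_n\|\|g_{n'}\|}.$$

Then $Q\in\mathcal Q$, $\langle G,Q\rangle=\|X\|_F^2$, and $\operatorname{tr}X=\sum_n\omega_n\|g_n\|$. Hence

$$V(s;\omega,\mathcal F)\le(\operatorname{tr}X)^2/s-\|X\|_F^2.\tag{6}$$

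Define $\Psi(v)=2^{-1/2}(vv^\top/\|v\|,\ \|v\|)$ and $\Psi(0)=0$, using the Frobenius norm on the first component. If $u$ and $v$ meet at angle $\varphi$, then

$$\|\Psi(u)-\Psi(v)\|^2=\|u\|^2+\|v\|^2-\|u\|\|v\|(1+\cos^2\varphi)\le\|u-v\|^2 .$$

So $h_n=\Psi(g_n)$ is admissible by contraction, and it vanishes on $\mathcal F$.

We have $\omega(h)=2^{-1/2}(X,\operatorname{tr}X)$. Every point of $h[I]$ has the form $2^{-1/2}(X',\operatorname{tr}X')$ with $X'$ symmetric and of rank at most $m$. Let $\Delta$ be the distance between these two points. Since $\operatorname{tr}X'\le\sqrt m\|X'\|_F$,

$$
\begin{aligned}
\operatorname{tr}X&\le|\operatorname{tr}(X-X')|+\sqrt m\|X-X'\|_F+\sqrt m\|X\|_F\\
&\le\sqrt{2(m+1)}\,\Delta+\sqrt m\|X\|_F .
\end{aligned}
$$

The Cauchy–Schwarz inequality with weights $s-m$ and $m$ gives

$$\frac{(\operatorname{tr}X)^2}{s}\le\frac{2(m+1)}{s-m}\Delta^2+\|X\|_F^2 .$$

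Combine this with (6) and $(s-m)/(2(m+1))\ge\delta/4$. □

The next lemma turns this geometric statement into a bound for all estimators in dimension $d$.

**Lemma 7 (Adaptive Estimators).** *Let Assumption 1 hold, and let $h$ be admissible in any dimension. Suppose that every set $I$ that an estimator can contact satisfies $\operatorname{dist}(\pi(h),h[I])\ge\Delta$. Then its worst-case MSE in $\mathbb R^d$ is at least $\Delta^2/640$.*

*Proof.* Let $\Gamma$ have $d$ rows and independent $N(0,1/d)$ entries, and set $g_n=\Gamma h_n/\sqrt{10}$. We have

$$\mathbb P(\chi_d^2>10d)\le2^{d/2}e^{-5d/2}\le(4N)^{-2}.$$

By a union bound over pairs and contraction, $g$ is admissible with probability at least $31/32$.

Fix the internal randomness of the estimator and a sequence $I$ of clients. Let $v$ be the component of $\pi(h)$ orthogonal to $h[I]$. The event that the estimator contacts exactly this sequence is determined by $(g_n)_{n\in I}$. So are its output on that event and the vector $\Gamma(\pi(h)-v)$. The vector $\Gamma v$ is symmetric and independent of $(g_n)_{n\in I}$.

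By the Paley–Zygmund inequality, $\|\Gamma v\|^2\ge\|v\|^2/4$ with probability at least $3/16$. For any $a$, one of $\|a\pm\Gamma v\|$ is at least $\|\Gamma v\|$. Thus, conditionally on contacting $I$, the squared error is at least $\Delta^2/40$ with probability at least $3/32$.

Sum over $I$ and discard inadmissible profiles. With probability at least $1/16$, the profile is admissible and the squared error is at least $\Delta^2/40$. □

### B. Optimality of FedSB

**Theorem 1 (Minimax MSE).** *Let Assumption 1 hold. Fix any bounds (1), available set $\mathcal A$, integer $S\ge1$, and $\delta\in(0,1]$. Put $s=(1+\delta)S$ and $S'=\lfloor(1+9\delta)S\rfloor+2$. Then:*

*(a) $R(S,\mathcal A)\ge\max\{B(\mathcal A),\ \delta V(s)/2560\}$.*

*(b) $R(S',\mathcal A)\le16\delta^{-3}\big(B(\mathcal A)+V(s)\big)$.*

*(c) FedSB contacts at most $S'$ clients, and its worst-case MSE is at most $C\delta^{-4}R(S,\mathcal A)$.*

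*Proof.* Part (a) follows from Lemma 2 and from Lemmas 6 and 7 with $\omega=\pi$. Part (b) is Theorem 2 below for a deterministic available set.

For (c), the sample size follows from Lemma 5 and $(1+\delta)(1+3\delta+\delta^2)\le1+9\delta$. Apply Lemma 6 to the calibrated weights $\omega$, with $m=S$ and $\mathcal F=\emptyset$. The resulting profile is admissible, so $\|\omega(h)-\pi(h)\|^2\le B(\mathcal A)$. The triangle inequality and Lemmas 7 and 2 give

$$\sqrt{\delta V(s;\omega)/4}\le\sqrt{B(\mathcal A)}+\sqrt{640R(S,\mathcal A)}\le27\sqrt{R(S,\mathcal A)} .$$

Substitute this into Lemma 5. □

**Remark 1 (Separation of the Errors).** *For its group model, [1] observed that the bias does not depend on $S$ and that the stratified variance does not depend on availability. Parts (a) and (b) show that the optimal error has this form under every system of bounds (1).*

**Remark 2 (Extra Clients).** *Some oversampling is necessary for unbiased averaging. Take two available clients with $\pi=(1-\epsilon,\epsilon)$ and $\|g_1-g_2\|\le1$. Always contacting the first client has worst-case MSE $\epsilon^2$. An unbiased design with one client has worst-case MSE $\epsilon(1-\epsilon)$.*

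### C. Random and Time-Varying Availability

Theorem 1 lets the worst profile depend on $\mathcal A$. Now let $\mathcal A$ be random, with a known law that does not depend on $g$. A *calibration rule* assigns to each $\mathcal A$ a probability vector $\omega^{\mathcal A}$ supported on it. Let

$$B_\omega=\max_{g\text{ admissible}}\mathbb E\|\omega^{\mathcal A}(g)-\pi(g)\|^2$$

be its error when all available clients are contacted.

**Theorem 2 (Random Availability).** *Let $s$ and $S'$ be as in Theorem 1. For every availability law and calibration rule, there is a design $W\ge0$ with $\mathbb E[W\mid\mathcal A]=\omega^{\mathcal A}$ that always contacts at most $S'$ available clients. Its worst-case MSE is at most $16\delta^{-3}(B_\omega+V(s))$.*

The proof is in the Appendix. Conversely, every nonnegative design with $S$ clients has worst-case MSE at least $\min_\omega B_\omega$ by Jensen's inequality. Under Assumption 1, it also has worst-case MSE at least $\delta V(s)/2560$ by Lemmas 6 and 7. So Theorem 2, applied to the best rule, is order-optimal among nonnegative designs, with the same allowance for extra clients.

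Next, fix a profile and a sequence $\mathbf A=(\mathcal A_1,\dots,\mathcal A_T)$ of nonempty available sets that is known in advance. Let $R(S,\mathbf A)$ be the minimax MSE when the server may contact $S$ clients of $\mathcal A_t$ in each round $t$. For $J\subseteq[T]$, let $\mathcal F_J=\bigcup_{t\in J}\mathcal A_t$. Clients outside $\mathcal F_J$ can be reached only in the other $T-|J|$ rounds. This suggests the quantity

$$\Phi(S)=\max\Big\{B(\mathcal F_{[T]}),\ \max_{J\subsetneq[T]}V\big(2S(T-|J|);\pi,\mathcal F_J\big)\Big\}.$$

**Theorem 3 (Availability Sequence).** *Let Assumption 1 hold, and put $\ell=\ln(2T/\min_n\pi_n)$. For all bounds (1) and every known sequence $\mathbf A$,*

$$R(S,\mathbf A)\ge\Phi(S)/2560,\qquad R(\lceil CS\ell^3\rceil,\mathbf A)\le C\ell^6\,\Phi(S).$$

The proof is in the Appendix. As in Hall's matching theorem, the only obstruction, up to these factors, is a set of rounds that alone must cover too much of the population. Theorems 2 and 3 assert existence, and we do not claim efficient algorithms for them. The design in Theorem 3 may use negative weights.

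### D. Precision of the Trained Model

Let $f_n$ be the loss of client $n$, and let $\theta^\star\in\mathbb R^d$ minimize $\sum_n\pi_nf_n$.

**Corollary 1 (Precision).** *Let Assumption 1 hold. Consider losses that are $\mu$-strongly convex and $\beta$-smooth, and for which $(\nabla f_n(\theta^\star))_n$ is admissible. Run FedSB with $s=(1+\delta)S$.*

*(a) If $W$ is drawn once and $\hat\theta$ minimizes $\sum_nW_nf_n$, then*

$$\mathbb E\|\hat\theta-\theta^\star\|^2\le C\delta^{-4}R(S,\mathcal A)/\mu^2 .$$

*Every method that accesses at most $S$ clients of $\mathcal A$ has worst-case error at least $R(S,\mathcal A)/\mu^2$, even if it sees their entire losses. With $S$ clients per round under $\mathbf A$, the lower bound is $\Phi(S)/(2560\mu^2)$.*

*(b) Fix $\mathbf A$, and draw $W^t$ independently for $\mathcal A_t$ in each round. Let $\alpha=8\beta/\mu$, $\eta_t=4/(\mu(t+\alpha))$, and $\theta_t=\theta_{t-1}-\eta_t\sum_nW_n^t\nabla f_n(\theta_{t-1})$. Then*

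$$\mathbb E\|\theta_T-\theta^\star\|^2\le\frac{\alpha^2\|\theta_0-\theta^\star\|^2+\mu^{-2}\sum_{t=1}^T\big[8(t+\alpha)B(\mathcal A_t)+C\delta^{-4}R(S,\mathcal A_t)\big]}{(T+\alpha)(T+\alpha-1)} .$$

*Proof.* Put $g_n=\nabla f_n(\theta^\star)$, so that $\pi(g)=0$. Since $W$ is a probability vector, $\sum_nW_nf_n$ is $\mu$-strongly convex and $\beta$-smooth. Hence $\mu\|\hat\theta-\theta^\star\|\le\|W(g)\|$, and Theorem 1(c) applies.

For the lower bounds, take $f_n(\theta)=\frac\mu2\|\theta\|^2-\langle h_n,\theta\rangle$ with $h$ admissible. Then $\theta^\star=\pi(h)/\mu$, the gradients $\pi(h)-h_n$ are admissible, and $f_n$ reveals only $h_n$.

For (b), let $e=\theta_{t-1}-\theta^\star$, $\xi=W^t(g)$, and $u=\sum_nW_n^t\nabla f_n(\theta_{t-1})-\xi$. We have $\langle u,e\rangle\ge\max\{\mu\|e\|^2,\|u\|^2/\beta\}$ and $\eta_t\le1/(2\beta)$. Therefore

$$\|\theta_t-\theta^\star\|^2\le(1-\eta_t\mu)\|e\|^2-2\eta_t\langle\xi,e\rangle+2\eta_t^2\|\xi\|^2 .$$

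The vector $\xi$ is independent of $e$, and $\|\mathbb E\xi\|^2\le B(\mathcal A_t)$. Young's inequality gives

$$\mathbb E\|\theta_t-\theta^\star\|^2\le\Big(1-\frac2{t+\alpha}\Big)\mathbb E\|e\|^2+\frac{2\eta_t}\mu B(\mathcal A_t)+2\eta_t^2\,\mathbb E\|\xi\|^2 .$$

Multiply by $(t+\alpha)(t+\alpha-1)$ and sum over $t$. □

Part (a) is order-optimal in terms of the number of distinct clients. We do not claim that the stateless method in (b) is optimal across rounds.

## V. Comparison with Stratified Sampling

### A. Disjoint Groups

Consider the variance bounds of [1]. The weights are uniform, and group $k$ has $N_k\ge2$ clients. Its variance, normalized by $N_k-1$, is at most $H_k^2>0$. The population variance, normalized by $N-1$, is at most some $H^2\ge\sum_kN_kH_k^2/N$.

**Proposition 1 (Group Model).** *Let $S>1$, and suppose that the allocation $S^k=SN_kH_k/\sum_{k'}N_{k'}H_{k'}$ satisfies $1\le S^k\le N_k$ for all $k$. Then*

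$$V(S)=\sum_k\Big(\frac{N_k}N\Big)^2\Big(\frac1{S^k}-\frac1{N_k}\Big)H_k^2 .$$

*Proof.* For the lower bound, use $g_n=H_ke_n$ in (4), where $n$ is in group $k$ and the $e_n$ are orthonormal. This profile is admissible. It gives $(\sum_kN_kH_k)^2/(N^2S)-\sum_kN_kH_k^2/N^2$, which equals the stated value.

For the upper bound, let $b_k=(N_k/S^k-1)/(N_k-1)\in[0,1]$. On group $k$, take $p_n=S^k/N_k$, and let $Q$ have the diagonal block $N^{-2}((1-b_k)I+b_k\mathbf 1\mathbf 1^\top)$. The Laplacian of this group is $(N_kI-\mathbf 1\mathbf 1^\top)/(N_k(N_k-1)H_k^2)$. So (3) holds with equality when $y_k$ is the $k$th term of the stated sum. □

This is exactly the optimal value of the allocation problem in [1, Proposition 1]. By Lemmas 6 and 7, under Assumption 1, no estimator with at most $S/2$ clients can improve on this value by more than a constant factor.

### B. Overlapping Attributes

Let the clients be the points of $\{-1,1\}^m$, with uniform weights and full availability. Each coordinate may record, for example, whether a client holds a given label. Require $\|g_x-g_{x'}\|^2\le1/m$ whenever $x$ and $x'$ differ in one coordinate.

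**Proposition 2 (Loss from Stratification).** *Let $m$ be a positive multiple of $32$. There is a budget $S$ for which FedSB has worst-case MSE at most $224/(S\log_2N)$. In dimension $d\ge m$, every stratified estimator with that budget has worst-case MSE at least $1/(64S)$, even if its strata and allocation are randomized.*

Here a stratified estimator samples uniformly and independently in each stratum, and weights each sample mean by the mass of its stratum.

*Proof.* Let $P$ be the projection onto Walsh functions of degree at most $m/32$. Its rank satisfies $r\le(32e)^{m/32}\le e^{m/7}$, and $P_{xx}=r/N$. In (3), take $p_x=r/N$ and $Q=P/(Nr)$. The cube Laplacian is at least $m/16$ on the kernel of $P$. Hence the multiplier $16/(m^2Nr)$ on each of the $mN/2$ edges is feasible, and $V(r)\le8/(mr)$.

With $s=r$ and $\delta=1$, FedSB uses at most $S=5r+2\le7r$ clients. Its MSE is at most $32/(mr)\le224/(mS)$. Note that $2S\le e^{m/4}$.

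For the lower bound, take the admissible profile $g_x=x/(2\sqrt m)$. If a stratum has mass $a$ and mean point $\bar x$, Jensen's inequality gives

$$a\,e^{\|\bar x\|^2}\le\mathbb E\,e^{\langle\bar x,x\rangle}\le e^{\|\bar x\|^2/2}.$$

A stratum of mass at least $e^{-m/4}$ thus has $\|\bar x\|^2\le m/2$, so $g$ has variance at least $1/8$ on it. Such a stratum contains at least $2S$ clients, so sampling without replacement reduces the variance by at most half. There are at most $S$ strata, so these strata have total mass at least $1/2$. By the Cauchy–Schwarz inequality, the MSE is at least $(1/16)(1/2)^2/S$. □

## VI. Conclusion

Under known similarity bounds and for $d\ge\ln(4N)$, we determined the minimax MSE of client sampling in one round, up to constant factors in the error and sample size. FedSB attains it with a convex combination of client updates. For a known availability sequence, we characterized the MSE up to polylogarithmic factors. Our results are theoretical, and the constants have not been optimized.

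It remains open to remove the logarithms in Theorem 3, and to attain its bound without knowing future availability. The scalar case $d=1$ is also not settled by our lower bound.

## Appendix

*1) Proof of Theorem 2:* The designs with the stated support and conditional mean are closed under mixtures, and their second-moment matrices form a compact set. By Lemma 1, it suffices to construct one for each fixed admissible $g$.

Take $p$, $D$, and $\mathcal E$ from the allocation step of FedSB for $\omega=\pi$, and let $r=\dim\mathcal E\le(1+\delta)s$. Apply $D^{-1}P_{\mathcal E}D$ to each coordinate of $g$, where $P_{\mathcal E}$ projects onto $\mathcal E$. Call the resulting profile $\phi$. By the definition of $\mathcal E$,

$$\sum_n\frac{\pi_n^2}{p_n}\|g_n-\phi_n\|^2\le\frac{V(s)}\gamma .$$

The space $D^{-1}\mathcal E$ contains the constants. So the vectors $\phi_n$ lie in an affine subspace of dimension at most $r-1$.

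Let $\tilde g_n$ be the orthogonal projection of $g_n$ onto that affine subspace, and let $h_n=\|g_n-\tilde g_n\|$. The profile $h$ is admissible by contraction. The Cauchy–Schwarz inequality gives $\pi(h)^2\le sV(s)/\gamma$. The coordinates of $\tilde g$ and the constants span a space $\mathcal Y\subseteq\mathbb R^N$ of dimension at most $r$.

Given $\mathcal A$, write $\omega=\omega^{\mathcal A}$ and $a=\omega(h)$. On the support of $\omega$, set $q_n=\delta s\,\omega_n(1+h_n/a)/2$, or $q_n=\delta s\,\omega_n$ if $a=0$. Then $\sum_nq_n=\delta s$. Apply Lemma 4 with $\mathcal X=\{(\omega_nx_n/q_n)_n:x\in\mathcal Y\}$, and put $W_n=\omega_nZ_n/q_n$.

This design has conditional mean $\omega$, sums to one, and contacts at most $S'$ clients. It satisfies $W(\tilde g)=\omega(\tilde g)$, so its conditional variance is at most

$$\frac1\gamma\sum_n\frac{\omega_n^2h_n^2}{q_n}\le\frac{2a^2}{\gamma\delta s}.$$

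Since $h$ is admissible and does not depend on $\mathcal A$, we have $\mathbb Ea^2\le2\pi(h)^2+2B_\omega$. The MSE is therefore at most $(1+8\delta^{-2})B_\omega+16\delta^{-3}V(s)$, which proves the theorem. □

*2) Proof of Theorem 3:* Put $m_J=S(T-|J|)$. Every estimator contacts at most $m_J$ clients outside $\mathcal F_J$. The lower bound follows from Lemmas 6 and 7 with $\delta=1$ when $J\ne[T]$, and from Lemma 2 when $J=[T]$.

For the upper bound, fix an admissible $g$ and any $\epsilon>\sqrt{\Phi(S)}$. By Lemma 1, it suffices to find one weight vector that sums to one, has squared error $O(\ell^6\epsilon^2)$, and can be scheduled with $O(S\ell^3)$ contacts per round. Distances below are $\|g_n-g_{n'}\|$.

**Partitions.** We use the following result [22, Lemma 3.1]. For every finite metric space and $\Delta>0$, there is a random partition into parts of diameter at most $\Delta$ with this property. For each point $x$ and $0<t\le\Delta/8$, the ball of radius $t$ about $x$ lies in one part with probability at least

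$$\big(|\mathrm{Ball}(x,\Delta/8)|\,/\,|\mathrm{Ball}(x,\Delta)|\big)^{16t/\Delta}.$$

Apply this to the set of values of $g$. Let $\kappa=16\log_2N$, and let $k^*=O(\ell)$ be the least integer with $8^{k^*}>\kappa/\min_n\pi_n$. Draw independent partitions at scales $\Delta_k=8^k\epsilon$ for $0\le k\le k^*$, and refine each by all higher ones.

Call a client *padded* if, for every $k$, its ball of radius $\Delta_k/\kappa$ lies in its level-$k$ part. The probability bounds telescope, so each client is padded with probability at least $N^{-16/\kappa}=1/2$. Repeatedly removing at least half of the remaining clients splits $\mathcal N$ into $O(\ell)$ sets $Y$. Each $Y$ has a nested sequence of partitions in which all its clients are padded.

Fix one such $Y$. A *cell* is a part that meets $Y$. For a cell $c$ at level $k$, put $\mu_c=\pi(Y\cap c)$ and $a_c=\mu_c\Delta_k/\kappa$. Call $c$ *reachable* if it meets some $\mathcal A_t$.

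**Consequences of the bound on $\Phi$.** Fix a level $k$. Let $u^c_n$ be the smaller of $\Delta_k/\kappa$ and the distance from $n$ to $\mathcal N\setminus c$. This profile vanishes outside $c$, and padding gives $\pi(u^c)\ge a_c$. The sum of $u^c$ over unreachable cells is admissible by contraction. Lemma 2 gives

$$\sum_{c\text{ unreachable}}a_c\le\epsilon.\tag{7}$$

Next, take $J\ne[T]$, a family of cells disjoint from $\mathcal F_J$, and numbers $0\le b_c\le a_c$. For orthonormal vectors $e_c$, let $h=2^{-1/2}\sum_c(b_c/\pi(u^c))\,u^ce_c$. This profile is admissible and vanishes on $\mathcal F_J$. Its Gram matrix satisfies $\langle G,Q\rangle\le\sum_cb_c^2/2$ for all $Q\in\mathcal Q$. Lemma 3 gives

$$\frac{(\sum_cb_c)^2}{2m_J}-\sum_cb_c^2\le2\epsilon^2.\tag{8}$$

**Allocation at one level.** Choose $z_{c,t}\ge0$, with $z_{c,t}=0$ unless $c$ meets $\mathcal A_t$, to minimize $\sum_ca_c^2/q_c$ over reachable cells. The constraints are

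$$q_c=\sum_tz_{c,t}\le1,\qquad\sum_cz_{c,t}\le4S .$$

Let $\lambda_t^2$ be the multiplier of round $t$, and let $\lambda_c$ be the least $\lambda_t$ among rounds in which $c$ has an available client. The Karush–Kuhn–Tucker conditions give $q_c=\min\{1,a_c/\lambda_c\}$, with $q_c=1$ if $\lambda_c=0$. They also show that $z_{c,t}>0$ implies $\lambda_t=\lambda_c$, and that every round with $\lambda_t>0$ is full.

Take $0<\lambda\le\max_t\lambda_t$ and $J=\{t:\lambda_t<\lambda\}$. The cells that use rounds outside $J$ are disjoint from $\mathcal F_J$, and their $q_c$ sum to $4m_J$. For these cells, $b_c=\min\{a_c,\lambda\}\ge\lambda q_c$. Hence $\sum_cb_c\ge4\lambda m_J$ and $\sum_cb_c^2\le\lambda\sum_cb_c$, and (8) yields $\lambda^2m_J\le\epsilon^2/2$.

Thus the $i$th largest $\lambda_t^2$ is at most $\epsilon^2/(2Si)$. It follows that

$$\sum_ca_c^2\Big(\frac1{q_c}-1\Big)\le\sum_cq_c\lambda_c^2\le4S\sum_t\lambda_t^2\le2\epsilon^2(1+\ln T).\tag{9}$$

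At level $k^*$ every cell has $a_c>\epsilon$. So every such cell is reachable by (7), and has $q_c=1$.

**Estimator.** Independently, each reachable cell $c$ picks a round $t$ with probability proportional to $z_{c,t}+\sum_{c'}z_{c',t}$, where $c'$ ranges over its reachable children. It then picks a representative $n(c)\in c\cap\mathcal A_t$. Draw independent Bernoulli variables $\xi_c$ with means $q_c$. With $c^+$ denoting the parent of $c$, estimate $\sum_{n\in Y}\pi_ng_n$ by

$$\sum_{c\text{ at level }k^*}\mu_cg_{n(c)}+\sum_{c\text{ reachable, below level }k^*}\frac{\xi_c\mu_c}{q_c}\big(g_{n(c)}-g_{n(c^+)}\big).$$

Its weights sum to $\pi(Y)$. Given the representatives, its mean telescopes. It replaces each $g_n$ by the vector of the representative of the lowest reachable cell containing $n$. If that cell is above level zero, its child containing $n$ is unreachable. By (7), the conditional bias is therefore at most $\epsilon+8\kappa k^*\epsilon$. By (9), the conditional variance is at most $128\kappa^2k^*\epsilon^2(1+\ln T)$.

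Add independent estimates for the $O(\ell)$ sets $Y$. The weights now sum to one, and the MSE is $O(\ell^6\epsilon^2)$.

**Schedule.** The representative $n(c)$ is needed only if $\xi_c=1$ or $\xi_{c'}=1$ for a child $c'$. So it is contacted in round $t$ with probability at most $z_{c,t}+\sum_{c'}z_{c',t}$. For a fixed $Y$, level, and round, these events are independent over $c$, and their probabilities sum to at most $8S$.

There are $O(T\ell^2)$ such triples. By the Chernoff bound and a union bound, all their counts are $O(S+\ell)$ with probability at least $3/4$. On this event, each round has $O(S\ell^3)$ contacts. By Markov's inequality, the squared error is $O(\ell^6\epsilon^2)$ with probability at least $3/4$. Some realization has both properties. Letting $\epsilon^2$ decrease to $\Phi(S)$ completes the proof. □
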